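# When Does Nested MCMC Converge in Modularized Bayesian Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting feedback protects the trusted part of a Bayesian model from a suspect module, but the resulting cut distribution contains an intractable factor. It is usually sampled by nested MCMC, which follows each update of the first parameter with an internal chain for the second. The WinBUGS cut algorithm is the case of one internal step. A sufficiently long internal chain is expected to make the error small. We show that, for random-walk Metropolis internal chains, whether this is so depends on a norm determined by the proposal. In three or more dimensions, nested MCMC converges for all models with uniformly smooth and strongly log-concave conditionals if and only if this norm is Euclidean. For every other sampler, including all componentwise and block samplers, there is a normal linear regression in which the draws tend to infinity almost surely, whatever the internal length. The dependence between the modules can be arbitrarily weak. Using internal length $n$ at iteration $n$ does not restore convergence: the critical growth rate is $\exp(n/\log n)$. For componentwise samplers, the critical condition number over all dimensions is exactly $3+2\sqrt2$.

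## 1 Introduction

Large Bayesian models are assembled from parts, and the parts are rarely trusted equally. Since the posterior passes information in every direction, one badly specified part can distort the estimates in all the others. Cutting feedback blocks some of these directions (Liu et al., 2009; Lunn et al., 2009; Jacob et al., 2017).

In the basic setting, a trusted module links data $Z$ to a parameter $\varphi$, and a suspect module links data $Y$ to $\varphi$ and a further parameter $\theta$. The cut distribution $P_{cut}$ has density

$$p_{cut}(\theta,\varphi)=p(\varphi|Z)\,p(\theta|Y,\varphi)=p(\varphi|Z)\,\frac{p(Y|\theta,\varphi)p(\theta)}{p(Y|\varphi)}.$$

The factor $p(Y|\varphi)$ is seldom available, so the Metropolis–Hastings algorithm cannot be applied directly. WinBUGS instead alternates one MCMC step for $p(\varphi|Z)$ with one for $p(\theta|Y,\varphi)$. Plummer (2015) showed that this is biased, by an amount that depends on the updating method. Nested MCMC replaces the single step for $\theta$ by an internal chain of $k$ steps, continued from the current value.

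Alternatives include coupled chains (Jacob et al., 2020), the Stochastic Approximation Cut algorithm (Liu and Goudie, 2022) and sequential Monte Carlo (Mathews et al., 2024). Nested MCMC nevertheless remains a standard method (Nott et al., 2023; Smith et al., 2023), and the one-step algorithm has recently been adapted to inverse problems (Roberts et al., 2026).

The argument for nested MCMC is that each internal chain converges as $k\to\infty$. This treats the starting point of the internal chain as fixed, although it is inherited from all earlier iterations. Liu and Goudie (2022, Section 5) consider taking $k=n$ at iteration $n$, and point out that it is unknown whether the algorithm then converges, or to what. We know of no later answer, even for normal linear models.

For a fixed target, random-walk Metropolis and its componentwise version are geometrically ergodic under tail conditions (Jarner and Hansen, 2000; Fort et al., 2003). We borrow from Fort et al. (2008) the idea of studying their limiting drift in the tails. Several kinds of instability are also known. Adaptive and noisy samplers can be transient on specially constructed discrete targets (Łatuszyński et al., 2013; Medina-Aguayo et al., 2016). Random switching between stable linear systems can be unstable (Benaïm et al., 2014), and stochastic sign-gradient descent can move in the wrong direction (Karimireddy et al., 2019). Ohta and Sturm (2012) found that Euclidean norms are exceptional for a different property, contraction of the heat flow. These results do not say which samplers can be nested.

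In this article we characterize the random-walk Metropolis samplers that can. Far from the mode, such a sampler responds to the direction of the gradient but not to its size. Averaging over $\varphi$ is therefore like taking a vote, and the vote can favour moving outwards even though each internal chain is moving downhill. Using Kakutani's (1939) characterization of Euclidean space, we prove that in dimension $d\ge3$ this can happen for exactly those proposals whose geometry is not Euclidean. We then determine how badly conditioned the model must be for a componentwise sampler to fail, and how quickly $k$ must grow to prevent failure. This answers the question of Liu and Goudie on $\mathbb R^d$. We also give the consequence for the compact parameter spaces that they assume.

## 2 Main Result

Let $\theta\in\mathbb R^d$, and let $\varphi$ lie in a Borel subset $\Phi$ of a Euclidean space. Write $\nu$ for the distribution $p(\varphi|Z)$, and

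$$\pi_\varphi(\theta)=p(\theta|Y,\varphi)\propto\exp\{-V_\varphi(\theta)\},\qquad \min_\theta V_\varphi(\theta)=0.$$

The following assumptions hold throughout.

**Assumption 1.** The external chain $(\varphi_n)$ is a uniformly ergodic Markov chain with stationary distribution $\nu$. Independent draws from $\nu$ are allowed.

**Assumption 2.** The function $V_\varphi(\theta)$ is measurable in $\varphi$ and twice continuously differentiable in $\theta$, and $\sup_\varphi|\nabla V_\varphi(0)|<\infty$. There are constants $0<\lambda\le\Lambda$ such that $\lambda I\preceq\nabla^2V_\varphi(\theta)\preceq\Lambda I$ for all $\theta$ and $\varphi$.

**Assumption 3.** One *sweep* of the internal sampler consists of $r$ successive Metropolis updates. Update $l$ proposes $\theta+\xi_l$, with $\xi_l\sim q_l$, and accepts with probability $\min\{1,\pi_\varphi(\theta+\xi_l)/\pi_\varphi(\theta)\}$. Each $q_l$ is symmetric about zero, has a finite exponential moment, and does not depend on $\varphi$. Some convolution power of $q_1*\cdots*q_r$ is not singular with respect to Lebesgue measure.

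Assumption 3 covers joint, block and componentwise updates, in systematic or random order. Under these assumptions the internal chains are geometrically ergodic, uniformly in $\varphi$ (Lemma 3).

### 2.1 Nested MCMC Algorithm

Let $P_\varphi$ be the transition kernel of one sweep. Let $k_n\ge1$ be the deterministic internal length at iteration $n$, and put $K_n=k_1+\cdots+k_n$.

> **Algorithm 1: Nested MCMC**
>
> Start at $(\theta_0,\varphi_0)$. For $n=1,2,\dots$:
>
> (a) Draw $\varphi_n$ from the external chain, given $\varphi_{n-1}$.
>
> (b) Draw $\theta_n\sim P_{\varphi_n}^{k_n}(\theta_{n-1},\cdot)$.

Taking $k_n\equiv1$ gives the WinBUGS algorithm. We measure the dependence between the modules by the mean Hellinger distance between successive conditionals,

$$\bar H=\mathbb E\,\big\|\pi_{\varphi_0}^{1/2}-\pi_{\varphi_1}^{1/2}\big\|_{L^2},\qquad\varphi_0\sim\nu.$$

**Definition 1.** Nested MCMC is *stable* if there are $C<\infty$ and $\rho<1$ such that the following hold from every starting point.

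- (S1) For every constant length $k$, the law of $(\theta_n,\varphi_n)$ converges in total variation to a distribution $P^{(k)}$ that does not depend on the starting point, and $\|P^{(k)}-P_{cut}\|_{TV}\le C\bar H\rho^k$.
- (S2) Whenever $k_n\to\infty$, the law of $(\theta_n,\varphi_n)$ converges in total variation to $P_{cut}$.

It is *divergent* if the following hold from every starting point.

- (D1) For every constant length $k$, $|\theta_n|\to\infty$ almost surely.
- (D2) For every nondecreasing sequence $(k_n)$ with
$$k_n\log n/K_n\to0,\tag{1}$$
we have $\liminf_n|\theta_n|/K_n>0$ with positive probability. This probability tends to 1 as $\theta_0$ tends to infinity within a certain open cone.

Condition (1) holds for $k_n=\lceil n^a\rceil$ with any $a\ge0$, and for $k_n=\lceil\exp(n^a)\rceil$ with $0<a<1$.

### 2.2 The Proposal Norm

**Definition 2.** The *proposal norm* is

$$h(g)=\frac12\sum_{l=1}^r\int|g\cdot z|\,q_l(dz),\qquad g\in\mathbb R^d.$$

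It is *Euclidean* if $h(g)=(g^{\mathsf T}\Sigma g)^{1/2}$ for some positive definite matrix $\Sigma$.

This is a norm because, by Assumption 3, the increments do not all lie in a hyperplane. By a *normal linear regression* we mean a second module of the form

$$\theta\sim\mathrm N(0,\lambda_0^{-1}I),\qquad Y|\theta,\varphi\sim\mathrm N(X(\varphi)\theta,I),$$

where the design matrix $X(\varphi)$ is bounded and continuous.

**Theorem 1.**

*(a) If $h$ is Euclidean, nested MCMC is stable for every model.*

*(b) Suppose that $d\ge3$, that $h$ is not Euclidean, and that $\nu$ has no atoms. Then there is a normal linear regression for which nested MCMC is divergent for every value of $Y$. Given $\varepsilon>0$, it can be chosen so that, when $Y=0$, we have $\|\pi_\varphi-\pi_{\varphi'}\|_{TV}\le\varepsilon$ for all $\varphi,\varphi'$.*

*(c) If $d=2$ and $h$ is a strictly convex norm that is differentiable away from zero, nested MCMC is stable for every model.*

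In (b), a single model defeats all internal lengths. The hypothesis of (c) holds for any single joint update whose increments have a density that is positive near zero. The restriction $d\ge3$ in (b) is therefore necessary.

### 2.3 Componentwise Samplers

A sampler is *componentwise* if every increment lies on a coordinate axis. Then $h(g)=\sum_i\sigma_i|g_i|$, where $\sigma_i>0$ measures the step size in coordinate $i$. For these samplers, failure requires only mild ill-conditioning.

**Theorem 2.** *Let the sampler be componentwise.*

*(a) If $\Lambda/\lambda<3+2\sqrt2$, nested MCMC is stable, in every dimension and for all step sizes.*

*(b) Suppose that $d\ge3$, that the $\sigma_i$ are equal, and that $\nu$ has no atoms. Put $m=\lfloor(d-1)/2\rfloor$ and*

$$\kappa_d=\frac{1+\sqrt{1-m/d}}{1-\sqrt{1-m/d}}.$$

*For every $\kappa>\kappa_d$ there is a normal linear regression with $\Lambda/\lambda\le\kappa$ for which nested MCMC is divergent.*

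Here $\kappa_3=5+2\sqrt6\approx9.90$, and $\kappa_d\to3+2\sqrt2\approx5.83$ as $d\to\infty$. Hence the constant in (a) cannot be improved.

### 2.4 Growing Internal Chains and Compact Parameter Spaces

The next result identifies the possible limits when the internal length grows. It holds for every proposal norm.

**Theorem 3.** *Let $f$ be bounded and measurable.*

*(a) If $k_n/\log n\to\infty$, then almost surely either $|\theta_n|\to\infty$ or*

$$\frac1n\sum_{i=1}^nf(\theta_i,\varphi_i)\to\int f\,dP_{cut}.\tag{2}$$

*(b) Suppose that the external chain can reject, meaning that $\mathbb P(\varphi_1=\varphi_0)>0$ when $\varphi_0\sim\nu$. If $k_n\log n/K_n\to\infty$, then (2) holds almost surely.*

Part (b) shows that condition (1) is of the right order. For example, let $k_n=\lceil\exp\{n/(\log n)^a\}\rceil$ for large $n$, with $a>0$, so that $k_n/K_n\sim(\log n)^{-a}$. In the models of Theorem 1(b), this schedule succeeds if $a<1$ and fails if $a>1$.

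Bounding the parameter space prevents divergence, but it does not make the answer accurate.

**Corollary 1.** *In a model constructed in Theorem 1(b) or 2(b), truncate the prior to $[-L,L]^d$. For every fixed $k$, the total variation distance between any stationary distribution of nested MCMC and the cut distribution of the truncated model tends to 1 as $L\to\infty$.*

## 3 Convergence Properties

We first describe a sweep in the tails. We then give a criterion for stability and a criterion for divergence, and deduce Theorems 1 and 2. The lemmas, Theorem 3 and Corollary 1 are proved in the appendix.

### 3.1 Behaviour of a Single Sweep

The subdifferential of the norm $h$ is

$$\partial h(g)=\{y:\ y\cdot u\le h(u)\text{ for all }u,\ \ y\cdot g=h(g)\}.$$

It is unchanged when $g$ is multiplied by a positive number. It is monotone: $(y-y')\cdot(g-g')\ge0$ for $y\in\partial h(g)$ and $y'\in\partial h(g')$. If $h$ is differentiable at $g$, then $\partial h(g')$ shrinks to $\{\nabla h(g)\}$ as $g'\to g$.

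Let $b_\varphi(\theta)=\int(\theta'-\theta)P_\varphi(\theta,d\theta')$ be the mean displacement in one sweep.

**Lemma 1 (Limiting Drift).** *For all $\varphi$, $\theta$ and $u$, we have $|b_\varphi(\theta)\cdot u|\le h(u)$. Let $\psi_i\in\Phi$ and $z_i\in\mathbb R^d$ satisfy $|z_i|\to\infty$ and $\nabla V_{\psi_i}(z_i)/|z_i|\to g$. Then every limit point of $-b_{\psi_i}(z_i)$ lies in $\partial h(g)$.*

Write $\mathcal B(\theta,R)$ for the ball with centre $\theta$ and radius $R$.

**Lemma 2 (Accessibility).** *There are an integer $s\ge1$ and a number $\delta>0$, depending only on $q_1,\dots,q_r$, with the following property. For all $R>0$ and $j\ge1$ there is $c>0$ such that*

$$P_{\psi_1}\cdots P_{\psi_{js}}(\theta,\cdot)\ge c\,\mathrm{Leb}\big(\cdot\cap\mathcal B(\theta,j\delta)\big)$$

*whenever $|\theta|\le R$ and $\psi_1,\dots,\psi_{js}\in\Phi$.*

### 3.2 Stability

**Definition 3.** A norm $N$, continuously differentiable away from zero, is a *common Lyapunov norm* if $\nabla N(x)\cdot y>0$ whenever $|x|=1$, $\lambda I\preceq A\preceq\Lambda I$ and $y\in\partial h(Ax)$.

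**Lemma 3 (Forgetting).** *There are $C,\beta>0$ and $\rho<1$ such that, for all probability measures $\mu,\mu'$ and all $t$,*

$$\|(\mu-\mu')P_{\psi_1}\cdots P_{\psi_t}\|_{TV}\le C\rho^t\int e^{\beta|\theta|}\,d|\mu-\mu'|\tag{3}$$

*whenever $\psi_1=\cdots=\psi_t$. If a common Lyapunov norm exists, then (3) holds for arbitrary $\psi_1,\dots,\psi_t\in\Phi$, and nested MCMC is stable.*

Each stability claim therefore reduces to finding a common Lyapunov norm.

*Proof of Theorem 1(a).* Take $N(x)=(x^{\mathsf T}\Sigma^{-1}x)^{1/2}$. The only element of $\partial h(Ax)$ is $y=\Sigma Ax/h(Ax)$, and

$$\nabla N(x)\cdot y=\frac{x^{\mathsf T}Ax}{N(x)\,h(Ax)}>0.\qquad\square$$

*Proof of Theorem 1(c).* Let $O$ be rotation through a right angle, and take $N(x)=h(Ox)$. Fix a unit vector $x$, and consider the continuous function

$$g\mapsto\nabla N(x)\cdot\nabla h(g)=\nabla h(Ox)\cdot O\nabla h(g)$$

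on the half-plane $\{g:g\cdot x>0\}$.

If it vanishes at $g$, then $\nabla h(g)$ and $\nabla h(Ox)$ are parallel. Both have dual norm one, so they agree up to sign. Strict convexity then makes $g$ parallel to $Ox$, contradicting $g\cdot x>0$. The function therefore has constant sign.

The point $g=\nabla N(x)$ lies in the half-plane, and the value there is $g\cdot\nabla h(g)=h(g)>0$. Since $Ax$ also lies in the half-plane, $N$ is a common Lyapunov norm. $\square$

*Proof of Theorem 2(a).* Take $N(x)=(\sum_i|x_i|^3/\sigma_i)^{1/3}$. Let $|x|=1$, $g=Ax$ and $y\in\partial h(g)$. Then $|y_i|\le\sigma_i$, and $y_i=\sigma_i\,\mathrm{sign}(g_i)$ when $g_i\ne0$. Hence

$$N(x)^2\,\nabla N(x)\cdot y=\sum_i\frac{x_i|x_i|y_i}{\sigma_i}\ge1-2\sum_{i:\,x_ig_i\le0}x_i^2.$$

If $x_ig_i\le0$, then $|x_i|\le|x_i-tg_i|$ for every $t>0$. With $t=2/(\lambda+\Lambda)$, this gives

$$\sum_{i:\,x_ig_i\le0}x_i^2\le|(I-tA)x|^2\le\Big(\frac{\Lambda-\lambda}{\Lambda+\lambda}\Big)^2.$$

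The last quantity is below $1/2$ exactly when $\Lambda/\lambda<3+2\sqrt2$. $\square$

### 3.3 Divergence

**Definition 4.** An *escape system* consists of a unit vector $x$, positive definite matrices $Q_1,\dots,Q_J$, and positive weights $p_1,\dots,p_J$ summing to one, with the following properties.

- (E1) The norm $h$ is differentiable at each $Q_jx$, and the gradients $y_j=\nabla h(Q_jx)$ satisfy $\sum_jp_jy_j=-cx$ for some $c>0$.
- (E2) There is $\eta>0$ such that $w\cdot(y-y_j)\ge0$ whenever $w\perp x$, $|w|\le\eta$ and $y\in\partial h(Q_j(x+w))$.

Condition (E1) says that the averaged drift on the ray through $x$ points outwards. Condition (E2) ensures that the drift nearby does not push away from this ray.

**Lemma 4 (Escape).** *For every escape system there is $\varepsilon>0$ with the following property. Suppose that disjoint sets $\Phi_1,\dots,\Phi_J\subset\Phi$ satisfy $\sum_j|\nu(\Phi_j)-p_j|\le\varepsilon$, and that*

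$$\nabla V_\varphi(\theta)=Q_j\theta+o(|\theta|)\quad\text{as }|\theta|\to\infty,\text{ uniformly in }\varphi\in\Phi_j.$$

*Then nested MCMC is divergent. Moreover, for each constant length $k$ and each $R$, the expected number of iterations with $|\theta_n|\le R$ is bounded uniformly in the starting point.*

The next lemma, which rests on Kakutani's theorem, supplies (E1).

**Lemma 5 (Outward Average).** *Let $h$ be a non-Euclidean norm on $\mathbb R^d$, with $d\ge3$. There are a unit vector $x$ and points of differentiability $g_1,\dots,g_J$, with $g_j\cdot x=1$, such that a convex combination of the $\nabla h(g_j)$ equals $-cx$ for some $c>0$.*

*Proof of Theorem 1(b).* Take $x$, the $g_j$ and the weights $p_j$ from Lemma 5, discarding any zero weights. Let $\Pi=I-xx^{\mathsf T}$. For $a>0$, define the positive definite matrices

$$Q_j=g_jg_j^{\mathsf T}+a\Pi.$$

Since $Q_jx=g_j$, (E1) holds. If $w\perp x$ is small, then $1+g_j\cdot w>0$ and

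$$Q_j(x+w)=(1+g_j\cdot w)g_j+aw.$$

The vector $y_j$ is a subgradient at $(1+g_j\cdot w)g_j$. Monotonicity of $\partial h$ therefore gives $aw\cdot(y-y_j)\ge0$ for all $y\in\partial h(Q_j(x+w))$, which is (E2).

We now turn this escape system into a regression. Since $\nu$ is atomless and inner regular, there are disjoint compact sets $\Phi_j$ whose masses are as close to $p_j$ as Lemma 4 requires. Take a continuous partition of unity $(\chi_j)$ with $\chi_j=1$ on $\Phi_j$, and take $\lambda_0>0$ smaller than all eigenvalues of the $Q_j$. Put

$$Q(\varphi)=\sum_j\chi_j(\varphi)Q_j,\qquad X(\varphi)=\{Q(\varphi)-\lambda_0I\}^{1/2}.\tag{4}$$

Then $\nabla V_\varphi(\theta)=Q(\varphi)\theta-X(\varphi)Y$. Assumption 2 holds, and Lemma 4 gives divergence for every $Y$.

Finally, let $Q_*=xx^{\mathsf T}+a\Pi$. As $a\to\infty$,

$$Q_*^{-1/2}Q_jQ_*^{-1/2}=(x+a^{-1/2}\Pi g_j)(x+a^{-1/2}\Pi g_j)^{\mathsf T}+\Pi\to I.$$

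The same holds uniformly over convex combinations of the $Q_j$. Choosing $a$ large at the outset therefore makes the distributions $\mathrm N(0,Q(\varphi)^{-1})$ as close in total variation as we wish. $\square$

*Proof of Theorem 2(b).* Let $\sigma$ be the common value of the $\sigma_i$, and let $x=d^{-1/2}(1,\dots,1)$. For $j=1,\dots,d$, let $g_j$ be the unit vector proportional to the vector with entries $1$ in positions $j,\dots,j+m-1$ (modulo $d$) and $-\zeta$ elsewhere, where $\zeta>0$ is small. Each coordinate is positive in exactly $m$ of these vectors, so

$$\frac1d\sum_j\nabla h(g_j)=-\frac{\sigma(d-2m)}{\sqrt d}\,x.$$

Every $g_j$ makes the same angle $\alpha$ with $x$, and $\cos\alpha\to\sqrt{m/d}$ as $\zeta\to0$. The vector $u_j=(g_j\cos\alpha-x)/\sin\alpha$ has length one. Let $R_j$ be the reflection that exchanges $x$ and $u_j$, and put $Q_j=I+R_j\sin\alpha$. Then $Q_jx=g_j\cos\alpha$, so (E1) holds with $p_j=1/d$. No coordinate of $g_j$ is zero, so $\nabla h$ is constant near $Q_jx$ and (E2) holds.

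The eigenvalues of $Q_j$ are $1\pm\sin\alpha$. Construction (4) thus gives a divergent regression with $\Lambda/\lambda=(1+\sin\alpha)/(1-\sin\alpha)$, and this ratio tends to $\kappa_d$ as $\zeta\to0$. $\square$

## 4 Illustrative Examples

### 4.1 One Observation with an Uncertain Label

Suppose that the first module leaves a label $\varphi$ uniformly distributed on $\{1,2,3\}$. With $\theta^{(i)}$ denoting the coordinates of $\theta$, let the second module be

$$\theta\sim\mathrm N(0,I_3),\qquad Y|\theta,\varphi\sim\mathrm N\big(5\theta^{(\varphi)}-\theta^{(1)}-\theta^{(2)}-\theta^{(3)},\,1\big).$$

The cut distribution of $\theta$ is a mixture of three normal distributions, each with covariance at most $I_3$. Update the coordinates in turn with standard normal increments, so that $\sigma=(2\pi)^{-1/2}$.

For $\varphi=1$ the precision matrix is $Q_1=I+aa^{\mathsf T}$, where $a=(4,-1,-1)^{\mathsf T}$, and

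$$Q_1(1,1,1)^{\mathsf T}=(9,-1,-1)^{\mathsf T}.$$

Far out along the diagonal, this internal chain lowers the first coordinate and raises the other two, all at the same speed. The other labels act symmetrically. Each coordinate is thus raised by two labels out of three, and gains $\sigma/3\approx0.13$ per sweep on average.

These three matrices form an escape system, with (E2) holding because $\nabla h$ is locally constant. By Lemma 4, $|\theta_n|\to\infty$ almost surely for every fixed $k$. With $k_n=n$, it grows at least at rate $n^2$ with positive probability.

Conjugacy plays no part in this. Adding finitely many logistic regression observations changes $\nabla V_\varphi$ by a bounded amount and preserves Assumption 2, so Lemma 4 still applies.

### 4.2 Common Proposal Distributions

**Joint normal updates.** For a single update with increment $\mathrm N(0,\Sigma)$, we have $h(g)=(g^{\mathsf T}\Sigma g/2\pi)^{1/2}$. Nested MCMC is stable however poorly $\Sigma$ is tuned. The same holds for other elliptical increments.

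**Block updates.** Suppose that some $q_l$ gives positive mass to $E\setminus\{0\}$, where $E$ is a proper subspace. Then $h$ is not differentiable at nonzero vectors orthogonal to $E$, so it is not Euclidean. Theorem 1(b) therefore applies to every division of three or more parameters into two or more blocks.

**Joint uniform updates.** For increments uniform on $[-1,1]^d$, symmetry would force a Euclidean $h$ to be a multiple of $|g|$. But two independent coordinates $U_1,U_2$ satisfy $\mathbb E|U_1|=1/2$ and $\mathbb E|U_1+U_2|/\sqrt2=\sqrt2/3$. Updating all coordinates together is therefore not sufficient.

**Mixtures of two normal updates.** Here $h=h_1+h_2$, with $h_1$ and $h_2$ Euclidean. If $h$ is Euclidean, then $h_1^2h_2^2$ is the square of a polynomial. Positive definite quadratic forms in two or more variables are irreducible over $\mathbb R$, so the two covariance matrices must be proportional. Thus mixing two samplers that are stable for every model generally gives one that is not.

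## 5 Conclusion

Convergence of every internal chain, even at a uniform geometric rate, does not justify nested MCMC. Among random-walk Metropolis samplers in three or more dimensions, the method is valid for all the models considered here exactly when the proposal norm is Euclidean. With $k_n=n$, a run either estimates expectations under the cut distribution consistently or escapes to infinity, and the second outcome can occur in a normal linear regression.

The failure can be slow to appear. The proof of Theorem 3 shows that, from a bounded starting point, the first $n$ iterations are within $Cn\rho^k$ in total variation of exact conditional draws. A pilot run with large $k$ may therefore look correct, whereas a sufficiently distant start in the escape cone diverges with probability close to one.

Two remedies follow from our results. One is to update $\theta$ jointly with a fixed normal proposal. The other is to start every internal chain from the same fixed point, for which (3) gives bias at most $C\rho^k$ with any of the samplers considered.

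We have not settled the boundary case $\Lambda/\lambda=3+2\sqrt2$, or componentwise samplers in two dimensions with larger condition numbers. Exact Gibbs updates and gradient-based samplers lie outside Assumption 3, and it would be useful to classify them as well.

## Appendix A: Proofs of the Main Text

Let $S=|\xi_1|+\cdots+|\xi_r|$, which bounds the distance travelled in one sweep. Since there is no feedback, we may condition on the whole external chain. The successive sweeps then form a time-inhomogeneous Markov chain.

### A.1 Proof of Lemma 1

For a sweep started at $\theta$, let $a_l(z)$ be the probability that update $l$ is accepted, given $\xi_l=z$. Since $q_l$ has mean zero,

$$-b_\varphi(\theta)=\frac12\sum_l\int z\,\{1-2a_l(z)\}\,q_l(dz).$$

As $|1-2a_l|\le1$, the first claim follows.

Now take $(\varphi,\theta)=(\psi_i,z_i)$. For fixed increments, the change in $V_{\psi_i}$ proposed at update $l$ is

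$$\nabla V_{\psi_i}(z_i)\cdot\xi_l+O(\Lambda S^2)=|z_i|\{g\cdot\xi_l+o(1)\}.$$

By bounded convergence, $1-2a_l(z)\to\mathrm{sign}(g\cdot z)$ whenever $g\cdot z\ne0$. Dominated convergence gives $-b_{\psi_i}(z_i)\cdot g\to h(g)$. Together with the first claim, this places every limit point in $\partial h(g)$. $\square$

### A.2 Proof of Lemma 2

Suppose that $(q_1*\cdots*q_r)^{*s_0}$ is not singular. An increasing limit of singular measures is singular. Hence the convolution remains non-singular when each $q_l$ is restricted to a sufficiently large ball about zero.

Its absolutely continuous part then has a nonzero symmetric density $f$. The function $(f\wedge1)*(f\wedge1)$ is continuous and positive at zero. So, with $s=2s_0$, the restricted increments of $s$ sweeps have a sum whose law dominates a multiple of Lebesgue measure on some ball $\mathcal B(0,2\delta)$. By further convolution, the same holds for $js$ sweeps on $\mathcal B(0,j\delta)$.

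Starting from $|\theta|\le R$, paths made of these bounded increments stay in a bounded set, on which the $V_\psi$ are uniformly Lipschitz. The probability that all $jsr$ proposals are accepted is therefore bounded below. $\square$

### A.3 Proof of Lemma 3

**Drift.** Put $N_\varphi=N$ if a common Lyapunov norm is given, and $N_\varphi=(1+V_\varphi)^{1/2}$ otherwise. We claim that, uniformly in $\varphi$ and for some $c,C>0$:

1. $N_\varphi$ is Lipschitz, and $c|\theta|-C\le N_\varphi(\theta)\le C(1+|\theta|)$;
2. $\nabla N_\varphi(\theta+z)-\nabla N_\varphi(\theta)\to0$ as $|\theta|\to\infty$, uniformly for bounded $z$;
3. $\nabla N_\varphi(\theta)\cdot b_\varphi(\theta)\le-c$ for all sufficiently large $|\theta|$.

For a norm, the first property is immediate, and the second holds because $\nabla N$ is continuous and homogeneous of degree zero. In the other case, Assumption 2 shows that the modes $m_\varphi$ are bounded and that

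$$\tfrac\lambda2|\theta-m_\varphi|^2\le V_\varphi(\theta)\le\tfrac\Lambda2|\theta-m_\varphi|^2,\qquad|\nabla V_\varphi(\theta)|\le\Lambda|\theta-m_\varphi|.$$

Thus $\nabla N_\varphi=\nabla V_\varphi/(2N_\varphi)$ is bounded and $\nabla^2N_\varphi=O(1/N_\varphi)$, which gives both properties.

If the third property failed, there would be sequences $\psi_i$ and $|z_i|\to\infty$ with $\liminf_i\nabla N_{\psi_i}(z_i)\cdot b_{\psi_i}(z_i)\ge0$. Write $\nabla V_{\psi_i}(z_i)=\nabla V_{\psi_i}(0)+A_iz_i$, where $\lambda I\preceq A_i\preceq\Lambda I$. Along a subsequence, $z_i/|z_i|\to x$, $A_i\to A$ and $-b_{\psi_i}(z_i)\to y$. Lemma 1 gives $y\in\partial h(Ax)$. The inner product then tends to $-\nabla N(x)\cdot y<0$ in the first case. In the second, its upper limit is at most $-h(Ax)/\sqrt{2\Lambda}<0$. Both are contradictions.

Let $\theta'\sim P_\varphi(\theta,\cdot)$ and $\Delta=N_\varphi(\theta')-N_\varphi(\theta)$, so that $|\Delta|\le CS$. The three properties and dominated convergence give $\mathbb E\Delta\le-c/2$ for large $|\theta|$, uniformly in $\varphi$. For such $\theta$ and a small fixed $a>0$,

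$$\mathbb Ee^{a\Delta}\le1-ac/2+a^2C^2\,\mathbb E[S^2e^{aCS}]\le1-ac/4.$$

For bounded $\theta$ we use $\mathbb Ee^{a\Delta}\le\mathbb Ee^{aCS}<\infty$. Hence $W_\varphi=e^{aN_\varphi}$ satisfies $P_\varphi W_\varphi\le\gamma W_\varphi+C$ everywhere, with $\gamma<1$ and $C$ independent of $\varphi$.

**Contraction.** We use Theorem 1.3 of Hairer and Mattingly (2011), which states the following. Suppose that a Markov kernel $P$ satisfies $PW\le\gamma W+C'$, with $W\ge0$ and $\gamma<1$. Suppose also that $P(\theta,\cdot)\ge\alpha\mu_0$ on $\{W\le R'\}$, where $\mu_0$ is a probability measure, $\alpha>0$ and $R'>2C'/(1-\gamma)$. Then $P$ contracts the distance $\int(1+\beta_0W)\,d|\mu-\mu'|$ by a factor less than one. This factor and $\beta_0>0$ depend only on $\gamma,C',\alpha$ and $R'$.

In both cases of the lemma, the functions $W_{\psi_1},\dots,W_{\psi_t}$ equal a single function $W$. Every product of the corresponding kernels satisfies the drift condition with $C'=C/(1-\gamma)$. Choose $R'$ as required, and then $R$ with $\{W\le R'\}\subset\mathcal B(0,R)$ for all the functions $W_\varphi$. If $j\delta\ge R+1$, Lemma 2 gives the minorization for every block of $js$ sweeps, with $\mu_0$ uniform on the unit ball.

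Apply the contraction to each complete block. The remaining sweeps do not increase total variation, and $W\le Ce^{\beta|\theta|}$ for some $\beta$. This proves (3).

**Stability.** Suppose that (3) holds for all sequences. Put $\mathbf T_{j:n}=P_{\varphi_j}^{k_j}\cdots P_{\varphi_n}^{k_n}$. Since $\pi_\varphi P_\varphi=\pi_\varphi$, the law of $\theta_n$ given the external chain is

$$\delta_{\theta_0}\mathbf T_{1:n}=\pi_{\varphi_n}+(\delta_{\theta_0}-\pi_{\varphi_0})\mathbf T_{1:n}+\sum_{j=1}^n(\pi_{\varphi_{j-1}}-\pi_{\varphi_j})\mathbf T_{j:n}.\tag{5}$$

Assumption 2 gives $\sup_\varphi\int e^{2\beta|\theta|}d\pi_\varphi<\infty$. By (3), the second term on the right has norm at most $C(\theta_0)\rho^{K_n}$. By (3) and the Cauchy–Schwarz inequality, the $j$th summand has norm at most

$$C\rho^{k_n+n-j}\,\big\|\pi_{\varphi_{j-1}}^{1/2}-\pi_{\varphi_j}^{1/2}\big\|_{L^2}.\tag{6}$$

If $k_n\to\infty$, the total error tends to zero uniformly over the external chain. The law of $\varphi_n$ converges to $\nu$ in total variation, so (S2) follows.

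For constant $k$, take a stationary external chain indexed by all integers, and define

$$\mu^*=\pi_{\varphi_0}+\sum_{j\le0}(\pi_{\varphi_{j-1}}-\pi_{\varphi_j})\mathbf T_{j:0}.$$

The partial sums are the probability measures $\pi_{\varphi_{-i}}\mathbf T_{-i+1:0}$, and they converge in total variation by (6). Let $P^{(k)}$ be the law of $(\theta,\varphi_0)$ when $\theta\sim\mu^*$. Summing (6) and taking expectations gives $\|P^{(k)}-P_{cut}\|_{TV}\le C\bar H\rho^k$.

Keeping only the leading term and the last $i$ summands changes (5) and $\mu^*$ by at most $C(\theta_0)\rho^i$. What remains is, in both cases, the same function of the last $i+1$ values of the external chain. The law of these values converges in total variation to its stationary law. Letting $n\to\infty$ and then $i\to\infty$ proves (S1). $\square$

### A.4 Proof of Lemma 4

Let $(k_n)$ be nondecreasing and satisfy (1). Write $\vartheta_t$ for the state after $t$ sweeps, so that $\theta_n=\vartheta_{K_n}$. Let $\psi_t$ be the value of $\varphi$ used in sweep $t$, and let $n_j(t)=\#\{i\le t:\psi_i\in\Phi_j\}$.

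Put $\Pi=I-xx^{\mathsf T}$, $B=\max_{|u|=1}h(u)$ and $v=\min\{c/2,\delta/(2s)\}$, with $c$ from (E1) and $s,\delta$ from Lemma 2. All subgradients of $h$ and all drifts $b_\varphi(\theta)$ have length at most $B$, and $c\le B$. Since $h$ is differentiable at $Q_jx$, we can decrease $\eta$ so that the vectors $y$ in (E2) also satisfy $|y-y_j|\le c/4$.

In this proof, $C$ denotes constants that depend only on $B$. The number $\varepsilon\in(0,1)$ will be chosen in terms of $B$, $v$ and $\eta$ alone.

**Step 1: frequencies.** Let $G_T$ be the event that

$$\sum_j|n_j(t)-t\nu(\Phi_j)|\le\varepsilon\max(t,T)\quad\text{for all }t\ge0.$$

We show that $\mathbb P(G_T)\to1$ as $T\to\infty$, uniformly in $\varphi_0$.

Let $\Gamma$ be the external transition kernel. Uniform ergodicity gives a bounded function $u$ with $u-\Gamma u=\mathbb 1_{\Phi_j}-\nu(\Phi_j)$. Therefore

$$n_j(K_n)-K_n\nu(\Phi_j)=\sum_{i=1}^nk_i\{u(\varphi_i)-\Gamma u(\varphi_{i-1})\}+\sum_{i=1}^nk_i\{\Gamma u(\varphi_{i-1})-\Gamma u(\varphi_i)\}.$$

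By summation by parts, the second sum is at most $2k_n\|u\|_\infty=o(K_n)$ in absolute value. The first is a martingale, and $\sum_{i\le n}k_i^2\le k_nK_n$. For each $a>0$, Azuma's inequality bounds the probability that its absolute value exceeds $aK_n$ by $2\exp(-c_aK_n/k_n)$, where $c_a>0$. These bounds are summable by (1), and do not depend on $\varphi_0$.

Values of $t$ between $K_{n-1}$ and $K_n$ add an error of at most $k_n=o(K_{n-1})$. Any fixed initial range of $t$ is covered by the allowance $\varepsilon T$. This proves the claim.

**Step 2: drift in a cone.** There is $R_0$ such that, if $\varphi\in\Phi_j$, $|\Pi\theta|\le\eta\,x\cdot\theta$ and $|\theta|\ge R_0$, then $e=b_\varphi(\theta)+y_j$ satisfies

$$x\cdot e\ge-c/2,\qquad(\Pi\theta)\cdot e\le\varepsilon|\theta|.\tag{7}$$

Otherwise, take a sequence of counterexamples tending to infinity. Pass to a subsequence along which $j$ is fixed, $\theta/(x\cdot\theta)\to x+w$ and $-b_\varphi(\theta)\to y$. Then $w\perp x$ and $|w|\le\eta$, and Lemma 1 gives $y\in\partial h(Q_j(x+w))$. The limit $y_j-y$ of $e$ has length at most $c/4$ and has nonpositive inner product with $w$. So (7) eventually holds along the subsequence, a contradiction.

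**Step 3: remaining in the cone.** Let $T\ge\max(1/\varepsilon,2R_0/v)$. Suppose that, at a fixed time $t_0\le T$,

$$|\vartheta_{t_0}-vTx|\le\varepsilon T.\tag{8}$$

For $t\ge t_0$, put $\bar t=T+t-t_0$, so that $\bar t\ge\max(t,T)$. The process

$$M_t=\sum_{i=t_0+1}^t\{\vartheta_i-\vartheta_{i-1}-b_{\psi_i}(\vartheta_{i-1})\}$$

is a martingale given the external chain and the past up to $t_0$, with $\mathbb E|M_t|^2\le\bar t\,\mathbb ES^2$. Apply Doob's inequality on each range $2^iT\le\bar t\le2^{i+1}T$. With conditional probability at least $1-4\mathbb ES^2/(\varepsilon^2T)$, we obtain $|M_t|\le\varepsilon\bar t$ for all $t\ge t_0$. We work on this event and on $G_T$.

Set $e_i=b_{\psi_i}(\vartheta_{i-1})+y_j$ if $\psi_i\in\Phi_j$, and $e_i=0$ if $\psi_i$ lies in none of these sets. Then $|e_i|\le2B$. On $G_T$ we have $\sum_j|n_j(t)-tp_j|\le2\varepsilon\bar t$. In particular, at most $2\varepsilon\bar t$ of the first $t$ sweeps fall outside the sets $\Phi_j$. Using these bounds at times $t$ and $t_0$, together with (E1) and (8), we get

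$$\vartheta_t=\{vT+c(t-t_0)\}x+\sum_{i=t_0+1}^te_i+D_t,\qquad|D_t|\le C\varepsilon\bar t.\tag{9}$$

It follows that $|\vartheta_t|\le C\bar t$.

We prove by induction on $t\ge t_0$ that

$$x\cdot\vartheta_t\ge v\bar t/2,\qquad|\Pi\vartheta_t|\le\eta v\bar t/2.\tag{10}$$

Suppose that (10) holds at times $t_0,\dots,t-1$, which is no condition when $t=t_0$. Then (7) holds for the pair $(\vartheta_{i-1},e_i)$ whenever $t_0<i\le t$. Since $v\le c/2$, (9) gives

$$x\cdot\vartheta_t\ge(v-C\varepsilon)\bar t.$$

For the transverse part, put $U_i=\Pi(\vartheta_i-D_i)$. By (9), $U_{t_0}=0$ and $U_i=U_{i-1}+\Pi e_i$. By (7) and $\varepsilon T\ge1$,

$$|U_i|^2-|U_{i-1}|^2=2(\Pi\vartheta_{i-1})\cdot e_i-2(\Pi D_{i-1})\cdot e_i+|\Pi e_i|^2\le C\varepsilon\bar t.$$

Summing over at most $\bar t$ values of $i$ gives $|U_t|\le C\sqrt\varepsilon\,\bar t$, and hence $|\Pi\vartheta_t|\le C\sqrt\varepsilon\,\bar t$. Choose $\varepsilon<v$ so that $C\varepsilon\le v/2$ and $C\sqrt\varepsilon\le\eta v/2$. Then (10) holds at time $t$.

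**Step 4: conclusion.** First take $t_0=0$. Steps 1 and 3 show that (10) holds for all $t$ with probability tending to one as $\theta_0\to\infty$ in the open cone $\bigcup_{T>0}\{\theta:|\theta-vTx|<\varepsilon T\}$.

Next let $|\theta_0|\le R$, and take $t_0=T=js$ with $j$ large. Since $\varepsilon<v\le\delta/(2s)$, the ball in (8) lies inside $\mathcal B(\theta_0,j\delta)$. By Lemma 2, the probability of (8) is bounded below, whatever the external chain. Hence there are $T$ and $p>0$ such that, from every such starting point, with probability at least $p$ we have $|\vartheta_t|\ge vt/2$ for all $t\ge T$. This proves (D2).

For constant $k$, the chain $(\theta_n,\varphi_n)$ is time-homogeneous. So there is $n'$ such that, after any visit to $\{|\theta|\le R\}$, with probability at least $p$ no visit occurs $n'$ or more iterations later. By the strong Markov property, the expected number of visits is at most $n'/p$. Since $R$ is arbitrary, (D1) follows. $\square$

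### A.5 Proof of Lemma 5

We use the theorem of Kakutani (1939): a norm on $\mathbb R^d$, with $d\ge3$, is Euclidean if every subspace is the range of a linear projection that does not increase the norm. Call such a projection contractive.

For a unit vector $x$, let $\mathcal D_x$ be the convex hull of the gradients $\nabla h(g)$ at points of differentiability with $g\cdot x>0$. If zero is an interior point of some $\mathcal D_x$, then $-cx\in\mathcal D_x$ for small $c>0$. Rescaling the finitely many points $g$ involved proves the lemma.

Suppose instead that zero is interior to no $\mathcal D_x$, and fix $x$. By separation, there is $u\ne0$ with $u\cdot\nabla h(g)\ge0$ for almost every $g$ in the half-space $\{g\cdot x>0\}$. Since $h$ is Lipschitz, it is nondecreasing in the direction $u$ within this half-space.

If $u\cdot x\le0$, the ray $\{x-tu:t\ge0\}$ stays in the half-space. Then $h$ is bounded on this ray, which is impossible for a norm. Thus $u\cdot x>0$, and continuity gives

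$$h(g+tu)\ge h(g)\qquad\text{for all }g\perp x,\ t\ge0.$$

Since $h$ is even, this also holds for $t\le0$. The projection onto $x^\perp$ along $u$ is therefore contractive. As $x$ was arbitrary, every hyperplane through zero is the range of a contractive projection.

The same follows for all subspaces, by downward induction on the dimension. Let $P$ be a contractive projection onto $F$, and let $F'$ have codimension one in $F$. Let $P'$ be a contractive projection onto the hyperplane $F'+\ker P$. Then $PP'$ is a contractive projection onto $F'$. Kakutani's theorem now shows that $h$ is Euclidean, a contradiction. $\square$

### A.6 Proof of Theorem 3

Condition on the external chain. Taking $\mu'=\pi_\varphi$ in (3) gives

$$\|P_\varphi^t(\theta,\cdot)-\pi_\varphi\|_{TV}\le C\rho^te^{\beta|\theta|}.\tag{11}$$

(a) Let $\theta_i^*\sim\pi_{\varphi_i}$ be independent exact draws. They satisfy (2) almost surely, by the strong law for bounded independent variables and the ergodic theorem for the external chain.

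Suppose that $|\theta_n|\le R$. Couple $(\theta_i)_{i>n}$ with $(\theta_i^*)_{i>n}$ by successive maximal couplings. By (11) and $\sup_\varphi\int e^{\beta|\theta|}d\pi_\varphi<\infty$, the probability that they first differ at time $i$ is at most $C_R\rho^{k_i}$. On the event $\{|\theta_n|\le R\}$, the conditional probability of (2) given $\theta_0,\dots,\theta_n$ is therefore at least

$$1-C_R\sum_{i>n}\rho^{k_i}.$$

This tends to one, because $k_i/\log i\to\infty$. By Lévy's zero–one law, (2) holds almost surely on the event that $|\theta_n|\le R$ infinitely often. Taking the union over integers $R$ proves (a).

(b) There is a set $A$ with $\nu(A)>0$ on which the external chain stays put with probability at least some $p_0\in(0,1)$. By uniform ergodicity, there is $n_1$ such that the chain lies in $A$ after $n_1$ steps with probability at least $\nu(A)/2$, from any state.

Choose $a>0$ with $p_0^a=2^{-1/2}$, and put $\ell_i=\lfloor ai\rfloor$. Divide $[2^i,2^{i+1}]$ into blocks of length $n_1+\ell_i$. Given the past, each block ends with $\ell_i$ consecutive rejections with probability at least $\nu(A)2^{-i/2}/2$. The number of blocks is of order $2^i/i$. By the Borel–Cantelli lemma, almost surely, for every large $i$ there are times $m_i$ and $m_i'=m_i+\ell_i$ in this interval with $\varphi_{m_i}=\cdots=\varphi_{m_i'}$.

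Fix such an external path. The number of sweeps $t_i=K_{m_i'}-K_{m_i}$ in this run satisfies

$$\frac{t_i}{K_{m_i}}\ge\sum_{n=m_i+1}^{m_i'}\frac{k_n}{K_n}\ge\frac{\ell_i}{(i+1)\log2}\,\inf_{n\ge2^i}\frac{k_n\log n}{K_n}\to\infty.$$

Since $\mathbb E|\theta_{m_i}|\le|\theta_0|+K_{m_i}\mathbb ES$, we have $|\theta_{m_i}|/t_i\to0$ in probability. By (11), the total variation distance between the law of $\theta_{m_i'}$ and $\pi_{\varphi_{m_i'}}$ tends to zero. The family $(\pi_\varphi)$ is tight, so $|\theta_n|\to\infty$ has probability zero.

Finally, $k_n\ge K_n/\log n\ge n/\log n$ for large $n$, so part (a) applies and gives (2). $\square$

### A.7 Proof of Corollary 1

Fix $R$. Let $G$ be the bound from Lemma 4 on the expected number of visits to $\{|\theta|\le R\}$ by the untruncated chain.

Start the truncated and untruncated chains at the same point of this set, with the same random inputs. They agree for $n$ iterations unless the total length of the proposed increments exceeds $L-R$. For $L>R$, this has probability at most $nk\,\mathbb ES/(L-R)$.

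Let $\mu_L$ be a stationary distribution of the truncated chain. Count its visits during $n$ iterations, and apply the strong Markov property at the first visit. This gives

$$n\,\mu_L(|\theta|\le R)\le G+\frac{n^2k\,\mathbb ES}{L-R}.$$

Letting $L\to\infty$ and then $n\to\infty$ shows that $\mu_L(|\theta|\le R)\to0$. For $L>R$, the truncated cut distribution gives this set probability at least $P_{cut}(|\theta|\le R)$, which tends to one as $R\to\infty$. $\square$
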